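# An interior point method for linear equations and inequalities: a short proof for step fractions up to 2/3, and counterexamples beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kallio and Salo state that their interior point method solves every feasible system of linear equations in nonnegative variables, for any step size parameter $\theta\in(0,1)$. In this generality the statement is false. We give a short, self-contained proof that the iterates converge for every $\theta\in(0,1)$, and that for $\theta\le 2/3$ the limit solves the system whenever a solution exists. If such a run is infinite, the limit has maximal support among the solutions. For each $\theta\in(2/3,1)$, we construct systems on which these last two conclusions fail. The construction also yields, for each such $\theta$, a linear program on which long-step affine scaling converges to a nonoptimal vertex.

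*Keywords:* Interior point algorithms; Linear inequalities; Affine scaling

## 1. The problem and the method

This article concerns the convergence theorem of Kallio and Salo [5]. Given $Q\in\mathbb R^{m\times n}$ of rank $m<n$ and $q\in\mathbb R^m$, their method seeks $z\in\mathbb R^n$ with

$$Qz=q,\qquad z\ge 0. \tag{1.1}$$

Write $Z=\operatorname{diag}(z^k)$ for the scaling at iteration $k$. The method is as follows.

0. **Initialization.** Choose $z^0>0$ and $\theta\in(0,1)$, and put $k=0$.
1. **Termination test.** Stop if $z^k$ solves (1.1).
2. **Direction.** Let $d^k$ minimize $\|Z^{-1}d\|$ subject to $Q(z^k+d)=q$.
3. **Step size.** Let $\bar\tau^k=\sup\{\tau\mid z^k+\tau d^k\ge0\}$. Put $\tau^k=1$ if $\bar\tau^k\ge1$, and $\tau^k=\theta\cdot\bar\tau^k$ otherwise.
4. **Update.** Put $z^{k+1}=z^k+\tau^kd^k$, increase $k$ by one and go to Step 1.

Theorem 1 of [5] says that the iterates converge. The main result, Theorem 2 of [5], says that the limit is feasible if (1.1) is, and that the limit of an infinite run vanishes only in components where every solution vanishes. Both are stated for all $\theta\in(0,1)$. **The second theorem is false for every $\theta>2/3$, so it cannot be proved as printed.** We prove the first theorem in full, and the second for exactly those $\theta$ for which it is true.

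The method is Dikin's affine scaling algorithm [3] applied to a Phase I problem (see [14] and Section 5). For $\theta\le2/3$, the result is therefore in substance that of Tsuchiya and Muramatsu [13]. The simplest proofs known to us are those of Monteiro, Tsuchiya and Wang [7] and of Saigal [8]. They follow Tsuchiya's local potential function [12] along the whole sequence, show that the error terms in its decrease are summable, and obtain optimality from the dual estimates, whose convergence they also establish. We borrow their potential and their normalization of the direction, but examine only one limit point. There the error terms vanish, and an inequality in one variable finishes the argument. No convergence rate, dual estimate, analytic center or duality theorem is needed.

For $\theta>2/3$, Hall and Vanderbei [4] showed that the dual estimates of affine scaling can oscillate. Convergence to a nonoptimal point was found by Mascarenhas [6] for $\theta=0.999$, and by Terlaky and Tsuchiya [10] for $\theta$ above about $0.91$. We know of no earlier example of this kind for smaller $\theta$. Section 4 covers all of $(2/3,1)$ and is not needed for the convergence proof.

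## 2. Convergence

We first prove that the iterates converge, and then identify the limit. A finite run ends at a solution, so only infinite runs need attention. In such a run, $z^k>0$ and $0<\tau^k<1$ for all $k$.

The direction in Step 2 is characterized by

$$Qd^k=q-Qz^k,\qquad h^TZ^{-2}d^k=0\quad\text{whenever } Qh=0. \tag{2.1}$$

Put $r=q-Qz^0$ and $\alpha_k=\prod_{l<k}(1-\tau^l)$. The numbers $\alpha_k$ decrease strictly to some $\bar\alpha\in[0,1)$, so $g_k=\alpha_k-\bar\alpha$ is positive. By (2.1),

$$q-Qz^k=\alpha_kr,\qquad Q(z^{k+1}-z^k)=(g_k-g_{k+1})r. \tag{2.2}$$

Two lemmas are used. The first is a classical bound, proved by a sign argument in the manner of Stewart [9].

**Lemma 1.** *There is a constant $C$, depending only on $Q$, such that $\|d^k\|\le C\|Qd^k\|$ for all $k$.*

**Proof.** Let $K$ be the closed cone of vectors $(\lambda_1d^k_1,\dots,\lambda_nd^k_n)$ with all $\lambda_j\ge0$. A nonzero $h\in K$ has $h^TZ^{-2}d^k>0$, so $Qh\ne0$ by (2.1). By compactness, $\|Qh\|$ is bounded away from zero on the unit vectors of $K$. Only finitely many cones $K$ occur, since $K$ depends only on the signs of $d^k$. $\square$

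The second lemma is a limiting form of the potential estimate of [13]. It is the only place where $2/3$ enters the proof.

**Lemma 2.** *Let $N$ be a nonempty finite set and $0<t\le1$. Suppose that the numbers $w_j$, $j\in N$, satisfy*

$$tw_j\le\tfrac23,\qquad \sum_{j\in N}w_j(1-w_j)=0,\qquad \prod_{j\in N}(1-tw_j)\le(1-t)^{|N|}.$$

*Then $w_j=1$ for all $j\in N$.*

**Proof.** Some factor of the product is at most $1-t$, so $t\le tw_j\le2/3$ for that $j$. On the interval $v\le2/(3t)$, which thus contains $1$, consider

$$f(v)=\log\frac{1-tv}{1-t}-\frac{t}{1-t}\,v(1-v),\qquad f'(v)=\frac{t\,(v-1)(2-t-2tv)}{(1-t)(1-tv)}.$$

In the interior of the interval $2-t-2tv>0$, so $f'(v)$ has the sign of $v-1$. Since $f(1)=0$, we have $f(v)>0$ for $v\ne1$. The hypotheses give $\sum_{j\in N}f(w_j)\le0$, so every $w_j$ equals $1$. $\square$

The next result follows by the usual telescoping argument (cf. [11]).

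**Theorem 1.** *For every $\theta\in(0,1)$, the iterates converge to a point $\bar z\ge0$. In an infinite run, $\|z^k-\bar z\|\le C\|r\|g_k$.*

**Proof.** Lemma 1 and (2.2) give $\|z^{k+1}-z^k\|\le C\|r\|(g_k-g_{k+1})$. Sum these inequalities from $k$ onwards. $\square$

**Theorem 2.** *Let $0<\theta\le2/3$ and suppose that (1.1) has a solution. Then $\bar z$ is a solution. If the run is infinite, then $\bar z_j=0$ implies $\hat z_j=0$ for every solution $\hat z$.*

**Proof.** Let the run be infinite, and put $N=\{j\mid\bar z_j=0\}$. Define $t_k\in(0,1)$ and $w^k\in\mathbb R^n$ by

$$g_{k+1}=(1-t_k)g_k,\qquad z_j^{k+1}=(1-t_kw_j^k)z_j^k.$$

Step 3 says that $t_k\max_jw^k_j=\theta$.

Take any $u\ge0$ with $Qu=Q\bar z=q-\bar\alpha r$. By (2.2), $QZw^k=-g_kr=Q(z^k-u)$. Since $Zw^k$ is a multiple of $d^k$, applying (2.1) to $h=z^k-u-Zw^k$ gives

$$\sum_jw_j^k(1-w_j^k)=\sum_jw_j^k\,\frac{u_j}{z_j^k}. \tag{2.3}$$

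For $u=\bar z$, the ratios $u_j/z_j^k$ equal $0$ on $N$ and tend to $1$ off $N$. Hence $\|w^k\|^2=O(\|w^k\|)$, and $\{w^k\}$ is bounded.

By Theorem 1, the positive numbers $P_k=\prod_{j\in N}(z_j^k/g_k)$ are bounded. So there is a subsequence along which

$$\lim \frac{P_{k+1}}{P_k}\le1,\qquad t_k\to t,\qquad w^k\to w.$$

Then $t\max_jw_j=\theta$, so $t>0$ and $w\ne0$. For $j\notin N$ we have $z_j^{k+1}/z_j^k\to1$, and therefore $w_j=0$. In particular, $N$ is nonempty. Passing to the limit in (2.3) with $u=\bar z$, and in the ratio $P_{k+1}/P_k$, gives

$$\sum_{j\in N}w_j(1-w_j)=0,\qquad\prod_{j\in N}(1-tw_j)\le(1-t)^{|N|}.$$

By Lemma 2, $w_j=1$ for $j\in N$.

Return to (2.3) with a general $u$. Along the subsequence, $w_j^k/z_j^k\to+\infty$ for $j\in N$, while the left side and the terms with $j\notin N$ stay bounded. Consequently,

$$u\ge0,\quad Qu=Q\bar z\quad\Longrightarrow\quad u_j=0\ \text{ for all } j\in N. \tag{2.4}$$

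If $\hat z$ solves (1.1), then (2.4) applies to $u=\bar\alpha z^0+(1-\bar\alpha)\hat z$. Since $N$ is nonempty and $z^0>0$, we get $\bar\alpha=0$ and $\hat z_j=0$ for $j\in N$. These are the two assertions. $\square$

## 3. Infeasibility

Let $\theta\le2/3$. The derivation of (2.4) did not use feasibility. It follows that, in an infinite run, $\bar\alpha$ is the least $\alpha\ge0$ for which $Qz=q-\alpha r$, $z\ge0$, is solvable. Indeed, given a solution for some $\alpha<\bar\alpha$, a convex combination of it with $z^0$ would be a vector $u>0$ with $Qu=Q\bar z$, contrary to (2.4).

Section 3 of [5] also considers taking the full step only when $\bar\tau^k>1$. An infinite run still has $0<\tau^k<1$ and $t_k\max_jw_j^k=\theta$, so our proofs apply unchanged. A finite run now ends at a strictly positive solution. Applied to $Qz-\kappa q=0$, $z\ge0$, $\kappa\ge0$, with $\theta\le2/3$, this variant therefore has a limit with $\bar\kappa>0$ if and only if (1.1) is feasible.

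## 4. Step fractions above two-thirds

Fix $\theta\in(2/3,1)$. As in [6,10], we seek iterates that shrink to a point while their shape repeats periodically. We prescribe the history of each variable first and then build a matrix that produces these histories. The construction starts from an orbit of a logistic recurrence; links between affine scaling and the logistic map appear in [1,2].

In this section, vectors in $\mathbb R^p$ are indexed modulo $p$, and $e$ is the vector of ones.

**Lemma 3.** *There are $p\ge2$, a vector $\chi\in\mathbb R^p$ with distinct positive entries, and numbers $s_i\in(1,3)$ such that, with $\rho_i=(1-\theta)(1+s_i)$,*

$$\chi_{i+1}=\chi_i+s_i\chi_i(1-\chi_i),\qquad\prod_l\bigl(1+s_l(1-2\chi_l)\bigr)\ne1, \tag{4.1}$$

$$\rho_i<\min\{1,\chi_{i+1}/\chi_i\},\qquad\prod_{l\ne i}\rho_l<\frac1{6p} \tag{4.2}$$

*for all $i$.*

**Proof.** Let the recurrence in (4.1) define $s$ in terms of $\chi$. For even $p$ and $\chi_i=1+(-1)^i\delta$, it gives $s_i=2/\chi_i$. As $\delta\to0$, we have $s_i\to2$ and $\rho_i\to3(1-\theta)<1$. Fix $\delta\in(0,1/3)$ so small that $s_i\in(1,3)$ and the first inequality of (4.2) holds. Then take $p$ so large that the second holds. The product in (4.1) equals $\bigl((1-9\delta^2)/(1-\delta^2)\bigr)^{p/2}<1$. All these conditions are open in $\chi$, so a small perturbation makes the entries distinct. $\square$

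The open convex cone

$$\Omega=\{x\in\mathbb R^p\mid x>0,\ x_{i+1}>\rho_ix_i\text{ for all }i\}$$

contains $e$ and $\chi$. For $x>0$, define $y(x)\in\mathbb R^p$ and $V(x)\in\mathbb R^{p\times(p-1)}$ by

$$y_i(x)=\frac{x_i-(x_{i+1}-x_i)/s_i}{x_i^2},\qquad V(x)=y(x)\,(x_1-x_0,\dots,x_{p-1}-x_0).$$

Note that $V(e)=0$ and, by (4.1), $y(\chi)=y(e)=e$.

**Lemma 4.** *A linear functional that is nonnegative on $V(\Omega)$ is zero.*

**Proof.** The value of the functional at $V(x)$ has the form $G(x)=y(x)^TAx$, where $A\in\mathbb R^{p\times p}$ and $Ae=0$. The functional is zero if $A=0$. Every zero of $G$ in $\Omega$ is a local minimum, and so satisfies

$$A^Ty(x)+y'(x)^TAx=0. \tag{4.3}$$

Taking $x=e$ gives $A^Te=0$. Hence $G(\chi)=e^TA\chi=0$, and (4.3) gives $y'(\chi)^TA\chi=0$.

The equation $y'(\chi)h=0$ reads $h_{i+1}=(1+s_i(1-2\chi_i))h_i$ for all $i$, which forces $h=0$ by (4.1). Thus $y'(\chi)$ is nonsingular and $A\chi=0$.

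For every $a>0$, we now have $A(\chi+ae)=0$, and (4.3) gives $A^Ty(\chi+ae)=0$. The functions

$$a\mapsto y_i(\chi+ae)=\frac{\chi_i^2+a}{(\chi_i+a)^2}$$

have distinct poles, so they are linearly independent. Therefore $A=0$. $\square$

**Lemma 5.** *Every matrix in $\mathbb R^{p\times(p-1)}$ is a finite sum of elements of $V(\Omega)$, repetitions being allowed.*

**Proof.** Let $S$ be the set of these sums. A functional that annihilates all partial derivatives of $V$ on the connected set $\Omega$ is constant on $V(\Omega)$, with value $0$ because $V(e)=0$. By Lemma 4 it is zero, so these derivatives span the space. Hence, for some $\nu$, the map $(x^{(1)},\dots,x^{(\nu)})\mapsto\sum_lV(x^{(l)})$ has a surjective derivative at some point of $\Omega^\nu$. It follows that $S$ contains a ball, with center $W$ and radius $\varepsilon>0$, say. For each positive integer $L$, it then contains the ball with center $LW$ and radius $L\varepsilon$.

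By Lemma 4 and separation, the convex cone generated by $V(\Omega)$ is the whole space. Write $-W$ as a finite sum $\sum_l\mu_lV_l$ with $\mu_l\ge0$ and $V_l\in V(\Omega)$. The element $\sum_l\lfloor L\mu_l\rfloor V_l$ of $S$ lies within $\gamma=\sum_l\|V_l\|$ of $-LW$. So for all large $L$, the set $S$ contains the ball with center $0$ and radius $L\varepsilon-\gamma$. $\square$

**Theorem 3.** *For every $\theta\in(2/3,1)$, there are a matrix $Q$ of rank $m<n$, a point $z^0>0$ and a vector $b\ne0$ with the following property. For both $q=-b$ and $q=0$, system (1.1) has a strictly positive solution, but the run from $z^0$ is infinite and converges to $0$.*

Thus the first assertion of Theorem 2 fails for $q=-b$, and the second fails for $q=0$.

**Proof.** For each $i$, define $v^{(i)}\in\mathbb R^p$ by $v^{(i)}_i=1$ and $v^{(i)}_{l+1}=\rho_lv^{(i)}_l$ for $l\ne i$. By (4.2), all its entries are at least $1$, and $v^{(i)}_{i+1}>6p$. Hence $0<y_l(v^{(i)})<2$ for $l\ne i$, and

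$$\sum_ly_l(v^{(i)})<2(p-1)+1-\frac{6p-1}{3}<0. \tag{4.4}$$

By Lemma 5, we can append points of $\Omega$ to the list $e,v^{(0)},\dots,v^{(p-1)}$ so that the resulting list $x^{(1)},\dots,x^{(n)}$ satisfies

$$\sum_{j=1}^nV(x^{(j)})=0. \tag{4.5}$$

Let $Q$ have the columns $y(x^{(j)})$, so that $m=p<n$.

Suppose that $c^TQ\ge0$ for some $c\ne0$. Since $e$ is a column of $Q$, the largest entry $c_i$ of $c$ is positive. But then $c^Ty(v^{(i)})\le c_i\sum_ly_l(v^{(i)})<0$ by (4.4), a contradiction. Hence $Q$ has rank $p$ and, by Farkas' lemma, maps the nonnegative orthant onto $\mathbb R^p$. For any $q$, we may solve $Qz=q-Qz^+$, $z\ge0$, with an arbitrary $z^+>0$. Then $z+z^+$ is a strictly positive solution of (1.1).

Now put

$$g_0=1,\qquad g_{k+1}=\frac{g_k}{1+s_k},\qquad z_j^k=g_kx_k^{(j)},\qquad b=Qz^0.$$

Then $z^k\to0$, and (4.5) says that $Qz^k=g_kb$. We check that these are the iterates for $q=-\beta b$, where $\beta\in\{0,1\}$.

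By the definition of $y$,

$$\frac{z_j^{k+1}-z_j^k}{(z_j^k)^2}=-\frac{g_{k+1}s_k}{g_k^2}\,y_k(x^{(j)}).$$

So $Z^{-2}(z^{k+1}-z^k)$ is a multiple of a row of $Q$, and is orthogonal to the null space of $Q$. Moreover,

$$Q(z^{k+1}-z^k)=\sigma_k(q-Qz^k),\qquad 0<\sigma_k=\frac{g_k-g_{k+1}}{\beta+g_k}\le\frac{s_k}{1+s_k}<\theta,$$

where the last inequality is equivalent to $\rho_k<1$. By (2.1), $z^{k+1}-z^k=\sigma_kd^k$.

Finally, $x^{(j)}_{k+1}\ge\rho_kx^{(j)}_k$ for all $j$, with equality when $x^{(j)}=v^{(i)}$ and $i\not\equiv k\pmod p$. This means that $\min_jz_j^{k+1}/z_j^k=1-\theta$. Hence $\bar\tau^k=\sigma_k/\theta<1$, and Step 3 selects $\tau^k=\sigma_k$. Since $d^k\ne0$, the residual $-(\beta+g_k)b$ is nonzero. So $b\ne0$ and the method never stops. $\square$

For large $\theta$, explicit lists are easy to give. Take $\theta=0.95$, $p=2$ and $s_0=s_1=3$, so that $\rho_0=\rho_1=1/5$. Use 25 copies each of $(1,5)$ and $(5,1)$, and 704 copies each of $(1,2)$ and $(2,1)$. The corresponding columns are

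$$\frac1{75}\binom{-25}{19},\qquad\frac1{75}\binom{19}{-25},\qquad\frac1{12}\binom{8}{7},\qquad\frac1{12}\binom{7}{8}.$$

They generate $\mathbb R^2$ as a cone, and (4.5) reduces to $25\cdot176/75=704/12$. The verification of the iterates above applies without change.

The argument in [5] keeps all later iterates in a translated cone of directions. This requires a sum of directions computed with different scalings to lie in the same cone, which is not established there.

## 5. Application to linear programming

For a linear program in standard form, long-step affine scaling starts from a strictly positive feasible point. Among the directions that preserve the equations and lower the objective by a fixed amount, it takes the one of least scaled norm. It then moves the fraction $\theta$ of the way to the boundary. Consider

$$\min\{\alpha\mid Qz+\alpha r=q,\ z\ge0,\ \alpha\ge0\}, \tag{5.1}$$

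started at $(z^0,1)$. At $(z^k,\alpha_k)$, the direction is $(d^k,-\alpha_k)$, and the step to the boundary is $\min\{\bar\tau^k,1\}$. As long as $\bar\tau^k<1$, the iterates are therefore those of Section 1.

**Corollary 1.** *For every $\theta\in(2/3,1)$, there are a linear program with an optimal solution and a strictly positive feasible starting point from which long-step affine scaling converges to a nonoptimal vertex.*

**Proof.** Use (5.1) with the data of Theorem 3 and $q=-b$, so that $r=-2b$. The optimal value is $0$, because (1.1) is feasible. The iterates $(z^k,(1+g_k)/2)$ converge to the vertex $(0,1/2)$. $\square$

Thus the bound $2/3$ of [13], shown in [4] to be sharp for the dual estimates, is also sharp for optimality of the primal limit when the dimension is unrestricted.
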